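\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\AT}{\mathsf{AT}}
\newcommand{\Tm}{\mathsf{T}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\LCDK}{\mathsf{LCDK}}
\newcommand{\up}{{\uparrow}}

\title{Weak and Strong Completeness for (Common or Distributed)$^\ast$\\
Knowledge under Arbitrary Lattice Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi's logic $\LCDK$ treats the common and the distributed knowledge of finitely many agents as join and meet. We extend its weak completeness theorem, for both S4 and S5, to the frames satisfying any given lattice equations, and we determine when it can be made strong. If the equations present a chain, the finitary system is strongly complete. If they present a distributive lattice, one $\omega$-rule suffices. Otherwise no Borel set of Hilbert-style rules in the same language is sound and strongly complete, even if rules may have infinitely many premises. We also prove that finitely many axiom schemes, with modus ponens and necessitation, axiomatize the logic of a lattice variety for all numbers of agents at once if and only if the variety is finitely based and has term finite principal congruences.
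\end{abstract}

\section{Introduction}

Two operations on the accessibility relations of a Kripke model produce group knowledge \cite{FHMV}. Intersection gives distributed knowledge, and the reflexive transitive closure of the union gives common knowledge. Baltag and Smets \cite{BS} apply the second operation to the results of the first. Shi \cite{Shi} lets them be nested arbitrarily, so that modalities become lattice terms, with $\cdot$ for distributed and $+$ for common knowledge. Over equivalence relations this is also the semantics of the data analysis logic of \cite{DAL}, whose decidability follows from that of PDL with intersection and converse \cite{Lutz}.

The main theorem of \cite{Shi} is weak completeness over all such frames, for preorders (S4) and for equivalence relations (S5). That paper ends by asking what happens when the lattice of relations is required to be modular or distributive. A second question is whether ``weak'' can be removed. For PDL and for ordinary common knowledge it can: an $\omega$-rule takes care of infinite sets of premises \cite{Goldblatt,RKV}. Nesting the two operations, however, creates further inferences.

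\begin{example}\label{ex:intro}
Ada, Ben and Cleo are testing a hypothesis $p$. Their report pools what Ada knows with what Ben and Cleo commonly know, so its content is given by the term $a\cdot(b+c)$. Suppose that for every $n$ there is a prediction $q_n$ with two properties. According to the report, $p$ implies $q_n$. And the statement ``Ben knows that Cleo knows that \dots\ $q_n$ is false'', with $n$ rounds of the two names, is true.

None of the predictions need be commonly known to be false. Still, the report refutes $p$. A state compatible with the report is reached in some finite number $n$ of rounds of Ben's and Cleo's relations, and there the $n$th prediction excludes $p$. Which rules do we need in order to capture all valid inferences from infinitely many premises?
\end{example}

The two questions turn out to be connected. Fix a finite set of agents and any set of equations between terms, and let $L$ be the lattice they present. We prove the following for both S4 and S5.
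\begin{enumerate}
\item The frames satisfying the equations have a sound and weakly complete system (Theorem~\ref{thm:weak}). The frames of \cite{Shi} are the case where $L$ is free.
\item This system is strongly complete exactly when $L$ is a chain. With the $\omega$-rule it is strongly complete exactly when $L$ is distributive. If $L$ is not distributive, no Borel set of finitary or infinitary Hilbert-style rules in the same language is sound and strongly complete (Theorem~\ref{thm:strong}).
\item For a variety of lattices, a single finite set of axiom schemes, with modus ponens and necessitation, works for all numbers of agents exactly when the variety is finitely based and has term finite principal congruences (Theorem~\ref{thm:finite}).
\end{enumerate}
The first result follows the route of \cite{Shi} and serves as a tool for the other two, which are the main contribution. Corollary~\ref{cor:table} spells out the modular and distributive cases.

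One point in \cite{Shi} needs care. Its proof uses the lattice laws inside terms, whereas its axioms state them only for whole terms. With three agents the literal system is incomplete (Proposition~\ref{prop:literal}), and no finite number of additional axiom schemes repairs it. For distributive frames, in contrast, one additional scheme is enough (Proposition~\ref{prop:dist}).

Section~\ref{sec:weak} sets up the logics, Section~\ref{sec:strong} treats strong completeness, and Section~\ref{sec:finite} treats finite axiomatizations. The longer constructions are in the appendices.

\section{Syntax, Semantics and Axiomatization}\label{sec:weak}

The language is that of \cite{Shi}.

\begin{definition}[Language $\Lang$]
Let $\AT$ be a finite nonempty set of agents. Terms and formulas are given by
\[
\Tm\ni\tau::=x\mid\tau+\tau\mid\tau\cdot\tau,\qquad
\Lang\ni\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\dia\tau\varphi,
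\]
where $x\in\AT$ and $p$ ranges over a countably infinite set of letters. We write $[\tau]$ for $\neg\dia\tau\neg$, and often $\sigma\tau$ for $\sigma\cdot\tau$.
\end{definition}

Every definition and result below has an S4 and an S5 version, unless we say otherwise. We write $\Rel(W)$ for the lattice of preorders on $W$ in the first case and of equivalence relations in the second. Its meet is $R\cap R'$ and its join is $(R\cup R')^\ast$.

\begin{definition}[$\Theta$-frame]
A \emph{lattice theory} is a congruence $\Theta$ on $\Tm$ such that $L=\Tm/\Theta$ is a lattice. The class of $\tau$ is denoted by $\bar\tau$. A \emph{$\Theta$-frame} is a nonempty set $W$ with a lattice homomorphism $a\mapsto R_a$ from $L$ to $\Rel(W)$. A \emph{$\Theta$-model} adds a valuation, and $\dia\tau$ is interpreted as the Kripke diamond of $R_{\bar\tau}$. We write $\Gamma\models\varphi$ if $\varphi$ holds at every state of a $\Theta$-model at which $\Gamma$ holds.
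\end{definition}

For a variety $\Var$ of lattices, let $\Theta_\Var$ consist of its identities in the variables $\AT$. The $\Theta_\Var$-frames, or \emph{$\Var$-frames}, are those whose relations form a lattice in $\Var$. The variety of all lattices gives the regular frames of \cite{Shi}. We use elements of $L$ as modalities by choosing terms that represent them.

\begin{definition}[Axiom system $\LCDK(\Theta)$]
The rules are modus ponens and necessitation. The \emph{basic axioms} are the tautologies, the axioms K, T, 4 (and 5 in the S5 case) for each $[\tau]$, the duality $\dia\tau\varphi\leftrightarrow\neg[\tau]\neg\varphi$, and
\begin{center}
\begin{tabular}{ll}
FP & $\dia{\sigma+\tau}\varphi\leftrightarrow(\varphi\vee\dia\sigma\dia{\sigma+\tau}\varphi\vee\dia\tau\dia{\sigma+\tau}\varphi)$,\\
INDUC & $[\sigma+\tau](\varphi\to[\sigma]\varphi\wedge[\tau]\varphi)\to(\varphi\to[\sigma+\tau]\varphi)$.
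\end{tabular}
\end{center}
Let $\mathrm{EQ}(\sigma,\tau)$ be the scheme $\dia\sigma\varphi\leftrightarrow\dia\tau\varphi$. The system $\LCDK(\Theta)$ has the basic axioms and $\mathrm{EQ}(\sigma,\tau)$ for all $(\sigma,\tau)\in\Theta$.
\end{definition}

In any system with the basic axioms, write $\sigma\sqsubseteq\tau$ if $\dia\sigma\varphi\to\dia\tau\varphi$ is derivable for all $\varphi$, and $\sigma\sim\tau$ if $\sigma\sqsubseteq\tau\sqsubseteq\sigma$. Then $\sigma+\tau$ is a least upper bound of $\sigma$ and $\tau$ for $\sqsubseteq$. It is an upper bound by FP. If $\sigma,\tau\sqsubseteq\rho$, axiom 4 gives $[\rho]\varphi\to[\sigma][\rho]\varphi\wedge[\tau][\rho]\varphi$, and then INDUC and T give $[\rho]\varphi\to[\sigma+\tau]\varphi$.

\begin{theorem}\label{thm:weak}
For every lattice theory $\Theta$, the system $\LCDK(\Theta)$ is sound and weakly complete for $\Theta$-frames. It derives $\dia\sigma p\to\dia\tau p$ if and only if $\bar\sigma\le\bar\tau$. It is decidable if $L$ is finite.
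\end{theorem}

A \emph{quasi-frame} is a nonempty set $X$ with a map $a\mapsto h_a$ from $L$ to $\Rel(X)$ that preserves binary joins, but not necessarily meets. Such a map is monotone. Quasi-models and truth in them are defined as above. The next proposition lets us work with quasi-models throughout.

\begin{proposition}\label{prop:cover}
Every quasi-frame is the image of a $\Theta$-frame under a bounded morphism. Hence every set of formulas satisfiable in a quasi-model is satisfiable in a $\Theta$-model.
\end{proposition}

Both statements are proved in Appendix~\ref{app:weak}. We shall obtain quasi-frames in two ways. First, an ideal $J$ of $L$ gives a quasi-frame $\mathbf F_J$ on two points, in which $h_a$ is the identity if $a\in J$ and universal otherwise. Second, it is enough to define $h$ on a finite sublattice.

\begin{lemma}\label{lem:retract}
If $K$ is a finite sublattice of $L$, every map $K\to\Rel(X)$ preserving binary joins extends to a quasi-frame.
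\end{lemma}
\begin{proof}
Let $1$ be the top of $K$. Let $\kappa(a)$ be the least element of $K$ above $a$ if $a\le1$, and let $\kappa(a)=1$ otherwise. For $k\in K\setminus\{1\}$ we have $\kappa(a)\le k$ iff $a\le k$. So $\kappa:L\to K$ preserves binary joins. It fixes $K$, and we compose it with the given map.
\end{proof}

Let $\LCDK_0$ be the system displayed in \cite{Shi}. It has the basic axioms and $\mathrm{EQ}(\sigma,\tau)$ for each substitution instance $\sigma=\tau$ of idempotency, commutativity, associativity and absorption. The completeness proof there uses that $\sigma\tau$ is a greatest lower bound for $\sqsubseteq$. This holds if the laws may also be applied to subterms, and on that reading the theorem of \cite{Shi} is the free case of Theorem~\ref{thm:weak}. It fails on the literal reading.

\begin{proposition}\label{prop:literal}
For distinct agents $a,b,c$, the formula $[(b+c)a]p\to[ba+ca]p$ is valid on all regular frames but is not derivable in $\LCDK_0$.
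\end{proposition}
\begin{proof}
It is valid because $ba+ca\le(b+c)a$ in every lattice. Define the set of factors of a term by $F(\sigma\tau)=F(\sigma)\cup F(\tau)$, and $F(\tau)=\{\tau\}$ if $\tau$ is not a product. Define $e:\Tm\to\{0,1\}$ as follows. Agents get $1$, and a sum gets the maximum of its two summands. A product gets $0$ if both $a$ and $b+c$ are among its factors, and the minimum of its factors otherwise.

The two sides of every instance of the eight laws get the same value. The only case that is not immediate is $\tau(\tau+\sigma)=\tau$. There the extra factor could matter only if it were $b+c$, but then $\tau=b$ and $a$ is not a factor. On two points, interpret $\tau$ as the identity if $e(\tau)=0$ and as the universal relation otherwise. This Kripke frame validates $\LCDK_0$. It refutes the formula, since $e((b+c)a)=0$ and $e(ba+ca)=1$.
\end{proof}

\section{Strong Completeness}\label{sec:strong}

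We now allow infinitely many premises. To rule out all reasonable lists of rules at once, we use a broad notion of calculus.

\begin{definition}[Calculus]
A \emph{calculus} is a set $\mathcal C\subseteq\wp(\Lang)\times\Lang$ of rules $(\Delta,\psi)$, read ``from $\Delta$ infer $\psi$''. We write $\Gamma\vdash_{\mathcal C}\varphi$ if $\varphi$ belongs to the least superset of $\Gamma$ closed under these rules. The calculus is \emph{sound and strongly complete} if $\vdash_{\mathcal C}$ coincides with $\models$. It is \emph{Borel} or \emph{analytic} if it is so as a subset of $2^\Lang\times\Lang$, where the countable set $\Lang$ is discrete.
\end{definition}

Rules that apply only to theorems, such as necessitation, are accommodated by taking all theorems as rules without premises. Thus we regard $\LCDK(\Theta)$ as the calculus consisting of its theorems and modus ponens. Every calculus with countably many rules is Borel. So is a scheme with continuum many instances, such as the inference of Example~\ref{ex:intro} with arbitrary formulas for $p,q_0,q_1,\dots$. Some restriction is needed, since $\models$ is itself a calculus. The definition does not cover proof systems with extra syntax, such as nominals, or with freshness conditions on letters.

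Following Goldblatt \cite{Goldblatt}, \emph{necessity forms} are given by $\eta::=\sharp\mid\psi\to\eta\mid[\rho]\eta$, and $\eta(\varphi)$ results from putting $\varphi$ for $\sharp$. The calculus $\LCDK_\omega(\Theta)$ extends $\LCDK(\Theta)$ by the countably many rules
\[
(\Omega)\qquad\text{from }\ \{\eta(([\sigma][\tau])^n\varphi)\mid n\in\omega\}\ \text{ infer }\ \eta([\sigma+\tau]\varphi).
\]

\begin{theorem}\label{thm:strong}
Let $\Theta$ be a lattice theory and $L=\Tm/\Theta$. Over $\Theta$-frames:
\begin{enumerate}
\item If $L$ is a chain, $\LCDK(\Theta)$ is sound and strongly complete. Otherwise $\models$ is not compact.
\item If $L$ is distributive, $\LCDK_\omega(\Theta)$ is sound and strongly complete.
\item If $L$ is not distributive, no analytic calculus, and in particular no Borel calculus, is sound and strongly complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (3) is proved in Appendix~\ref{app:borel}.

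(2) The rule $(\Omega)$ is sound because $R_{a+b}=\bigcup_n(R_a\circ R_b)^n$ and necessity forms commute with arbitrary conjunctions. For completeness we begin with the standard construction \cite{Goldblatt,RKV}. A \emph{theory} is a set closed under the calculus, and it is consistent if it omits $\bot$. If $\Delta$ is a theory, so are
\[
\Delta+\psi=\{\chi\mid\psi\to\chi\in\Delta\}\quad\text{and}\quad\Delta/a=\{\chi\mid[a]\chi\in\Delta\},
\]
by the two formation rules for necessity forms. The theory $\Delta+\neg\psi$ contains $\Delta\cup\{\neg\psi\}$, and it is consistent if $\psi\notin\Delta$.

Every consistent theory extends to a \emph{maximal} one, that is, a consistent theory containing $\psi$ or $\neg\psi$ for each $\psi$. To see this, enumerate all formulas and all instances of $(\Omega)$. At a formula not in the current theory, add its negation. At an instance whose conclusion is not in the current theory, some premise is missing too; add the negation of that premise. The union of the resulting chain is a maximal theory.

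Let $X$ be the set of maximal theories, and put $sS_at$ iff $s/a\subseteq t$. The modal axioms give $S_a\in\Rel(X)$, and $S_a\subseteq S_b$ for $a\le b$. By the preceding paragraphs, $\dia a\psi\in s$ iff $\psi$ belongs to some $S_a$-successor of $s$.

The map $a\mapsto S_a$ need not preserve joins, and here we use distributivity. Call $j\in L$ \emph{prime} if $j\le a+b$ implies $j\le a$ or $j\le b$; the least element counts as prime. Being finitely generated and distributive, $L$ is finite, and each element is a nonempty join of primes. Put
\[
h_a=\Big(\bigcup\{S_j\mid j\le a,\ j\text{ prime}\}\Big)^{\ast}.
\]
By primeness $h$ is a quasi-frame. Moreover $h_a\subseteq S_a$, with equality when $a$ is prime.

We claim that, for all $s$ and $\psi$, if $\dia a\psi\in s$ then $\psi$ belongs to an $h_a$-successor of $s$. This holds for primes. Suppose it holds for $a$ and $b$, and $\dia{a+b}\psi\in s$. Closure under $(\Omega)$ gives $(\dia a\dia b)^n\psi\in s$ for some $n$. Applying the hypothesis $2n$ times gives the required $h_{a+b}$-successor. So the claim holds for every element of $L$.

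Make each letter true at the theories containing it. By the claim and $h_a\subseteq S_a$, induction on formulas shows that truth at $s$ is membership in $s$. If $\varphi$ is not derivable from $\Gamma$, some $s\in X$ contains $\Gamma\cup\{\neg\varphi\}$, and Proposition~\ref{prop:cover} gives $\Gamma\not\models\varphi$.

(1) In a chain every element is prime, so the same proof works without $(\Omega)$. Now let $a,b$ be incomparable. On $\omega$, let $h_a$ have the classes $\{2i,2i+1\}$, and let $h_b$ have the classes $\{0\}$ and $\{2i+1,2i+2\}$. Let $h_{ab}$ be the identity and $h_{a+b}$ universal. Lemma~\ref{lem:retract} extends this to a quasi-frame. By making $p$ true at one distant point, we satisfy at $0$ any finite part of the unsatisfiable set $\{\dia{a+b}p\}\cup\{([a][b])^n\neg p\mid n\in\omega\}$.
\end{proof}

This answers the question of Example~\ref{ex:intro}. If the three investigators' knowledge is assumed to obey the distributive law, $(\Omega)$ is all we need to add. If we assume only the modular law, or nothing, no Borel list of rules is enough.

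\section{Finite Axiomatizations}\label{sec:finite}

The system $\LCDK(\Theta)$ has an axiom for each equation of $\Theta$. We ask when finitely many schemes can replace these axioms.

A \emph{scheme} is a formula whose terms may contain term variables. Its instances arise by substituting terms for these variables and formulas for letters. A set of schemes \emph{axiomatizes} a class of frames if exactly the valid formulas are derivable from its instances and the tautologies by modus ponens and necessitation. It axiomatizes the $\Var$-frames \emph{uniformly} if it mentions no agents and axiomatizes them for every finite $\AT$.

\begin{definition}[Depth]
A \emph{$k$-translation} of a lattice is a composite of at most $k$ maps of the forms $x\mapsto x+c$ and $x\mapsto xc$. A \emph{translation} is a $k$-translation for some $k$. Let $E_k(u,v)$ be the equivalence relation generated by the pairs $(f(u),f(v))$, where $f$ is a $k$-translation. The lattice has \emph{depth at most $k$} if $(g(u),g(v))\in E_k(u,v)$ for all $u,v$ and all translations $g$. A variety has \emph{finite depth} if one $k$ works for all its members.
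\end{definition}

In universal algebra, finite depth is known as having \emph{term finite principal congruences} \cite{CDFJ,DJMM}. A bound on depth passes to homomorphic images. If the defining condition holds with $k$ whenever $u\le v$, the depth is at most $k+1$, because $E_k(u,u+v)$ and $E_k(v,u+v)$ are contained in $E_{k+1}(u,v)$. The syntactic counterpart of a $k$-translation is a \emph{$k$-context}: a term with a single hole lying below at most $k$ operation symbols.

\begin{theorem}\label{thm:finite}
Let $\Var$ be a variety of lattices. The $\Var$-frames are uniformly axiomatized by finitely many schemes if and only if $\Var$ is finitely based and has finite depth.
\end{theorem}

Finite depth is necessary even for a fixed set of agents. The second half of the following proof is a version, for ideals, of the link between syntactic and principal congruences in \cite{CDFJ}.

\begin{lemma}\label{lem:necessary}
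If the $\Theta$-frames are axiomatized by schemes whose terms have height at most $k$, then $L$ has depth at most $k+3$.
\end{lemma}
\begin{proof}
Fix $u\le v$ in $L$ and a translation $g$. Say that a translation $f$ \emph{respects} an ideal $J$ if $f(u)\in J\Leftrightarrow f(v)\in J$. We first show that if all $k$-translations respect $J$, so does $g$.

Represent $g$ by a context $C$ and $v$ by a term $\rho_0$. Choose $\rho=\rho_0+\dots+\rho_0$ longer than $C[\rho_0]$. Define $e:\Tm\to L$ by the usual recursive evaluation, except that the single term $\rho$ gets the value $u$ instead of $v$. Then $e(\tau)=\bar\tau$ for terms shorter than $\rho$, and
\[
e(C[\rho])=g(u),\qquad e(C[\rho_0])=g(v).
\]
Let $\mathbf F$ be the Kripke frame on two points that interprets $\tau$ as the identity if $e(\tau)\in J$ and as the universal relation otherwise.

Let $t(\vec z)$ be a term occurring in one of the schemes, and let $\vec\sigma$ be terms. Mark the inner nodes of $t$ whose subterm becomes $\rho$ when $\vec\sigma$ is substituted for $\vec z$. No marked node lies below another. Replace the marked subterms by distinct new variables, obtaining $t'(\vec z,\vec y)$. Every $\sigma_i$ occurring below a marked node is shorter than $\rho$. Hence, computing in $L$,
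\[
e(t(\vec\sigma))=t'(e(\vec\sigma),u,\dots,u),\qquad t(e(\vec\sigma))=t'(e(\vec\sigma),v,\dots,v).
\]
As a function of any one of the variables $\vec y$, the term $t'$ is a $k$-translation. Changing $u$ to $v$ one place at a time, we get $e(t(\vec\sigma))\in J$ iff $t(e(\vec\sigma))\in J$.

Choose terms $\sigma_i'$ representing $e(\sigma_i)$. We have shown that, for each of the schemes $\chi$, the modalities of $\chi(\vec\sigma)$ denote in $\mathbf F$ the same relations as those of $\chi(\vec\sigma')$ in $\mathbf F_J$. By Proposition~\ref{prop:cover}, $\mathbf F_J$ validates $\chi(\vec\sigma')$. So $\mathbf F$ validates all axioms, and hence all formulas valid on $\Theta$-frames. One of these is $\dia{C[\rho]}p\leftrightarrow\dia{C[\rho_0]}p$. Therefore $g$ respects $J$.

Now let $U$ be the set of elements reachable from $g(u)$ by steps $w\mapsto w+f(v)$, where $f$ is a $k$-translation with $f(u)\le w$. It is closed under joins: starting at $w\in U$, the steps that lead from $g(u)$ to $w'$ lead to $w+w'$. So the downward closure of $U$ is an ideal, and all $k$-translations respect it. It therefore contains $g(v)$. Take a sequence of steps from $g(u)$ to an element above $g(v)$, and meet each of its members with $g(v)$. The new sequence leads from $g(u)$ to $g(v)$, and each of its steps is the image of $(u,v)$ under a map $x\mapsto(f(x)+w)\,g(v)$. Thus $(g(u),g(v))\in E_{k+2}(u,v)$.
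\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\Sigma$ be a finite uniform axiomatization. Lemma~\ref{lem:necessary} gives one bound on the depth of all finitely generated free lattices of $\Var$, and so of all finitely generated members of $\Var$. A translation has finitely many parameters, so the bound holds throughout $\Var$.

Taking the term variables as agents, we can regard the schemes in $\Sigma$ as valid formulas. Their derivations in $\LCDK(\Theta_\Var)$ use finitely many identities of $\Var$. These define a lattice variety $\Var_0\supseteq\Var$. Substituting in the derivations shows that all instances of $\Sigma$, for any $\AT$, are valid on $\Var_0$-frames. Hence so is $\mathrm{EQ}(\sigma,\tau)$ for each identity $\sigma=\tau$ of $\Var$. By Theorem~\ref{thm:weak} the identity holds in $\Var_0$. So $\Var=\Var_0$ is finitely based.

Conversely, let $\Var$ have depth at most $k$ and a finite basis $B$, which we take to include the lattice laws. Call a context \emph{generic} if the subterms branching off the path to its hole are distinct new variables. Up to renaming there are finitely many generic $(k+1)$-contexts $G$. For each of them, apply the depth bound in the free lattice of $\Var$ on $x,y$ and the variables of $G$. This gives $k$-contexts $H_1,\dots,H_m$ and pairs $\{s_i,t_i\}=\{x,y\}$ such that $\Var$ satisfies
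\[
G[x]=H_1[s_1],\qquad H_i[t_i]=H_{i+1}[s_{i+1}]\ \ (1\le i<m),\qquad H_m[t_m]=G[y].\tag{$*$}
\]
If $m=0$, this is the single identity $G[x]=G[y]$. Let $\Sigma$ consist of the basic axioms other than tautologies, the EQ schemes of the identities $(*)$, and $\mathrm{EQ}(G[l],G[r])$ for each $l=r$ in $B$ and each generic $k$-context $G$. It is finite and sound.

In the resulting system, put $\sigma\approx\tau$ iff $C[\sigma]\sim C[\tau]$ for all $k$-contexts $C$. This equivalence relation contains all instances of $B$. If $\sigma\approx\tau$, then substituting $\sigma,\tau$ for $x,y$ in $(*)$ shows that $C[\sigma]\sim C[\tau]$ for all $(k+1)$-contexts as well. So $\approx$ is a congruence, and $\Theta_\Var\subseteq{\approx}\subseteq{\sim}$. Thus $\Sigma$ derives all axioms of $\LCDK(\Theta_\Var)$, and it is complete by Theorem~\ref{thm:weak}.
\end{proof}

\begin{corollary}\label{cor:fg}
If $\Var$ is generated by a finite lattice $K$, the $\Var$-frames are uniformly axiomatized by finitely many schemes.
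\end{corollary}
\begin{proof}
Every finite lattice has a finite basis of identities \cite{McKenzie}. Finite depth is known for all finitely generated congruence-distributive varieties (see \cite{DJMM}); here is a short argument for lattices.

A finitely generated free lattice of $\Var$ embeds in a finite power of $K$. In it, take $u\le v$, a translation $g$, and a covering pair $c<d$ between $g(u)$ and $g(v)$. Choose a projection $\pi$ to $K$ with $\pi c\ne\pi d$. The translation $x\mapsto(g(x)+c)d$ sends $(u,v)$ to $(c,d)$. Follow the successive images of $(\pi u,\pi v)$ in $K^2$ and cut out repetitions. This leaves a $(|K|^2-1)$-translation $f$ with $\pi f(u)=\pi c$ and $\pi f(v)=\pi d$. The map $x\mapsto(f(x)+c)d$ takes only the values $c$ and $d$, so it sends $(u,v)$ to $(c,d)$. A maximal chain from $g(u)$ to $g(v)$ now shows that $(g(u),g(v))\in E_{|K|^2+1}(u,v)$.
\end{proof}

For distributive lattices a single new scheme is enough.

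\begin{proposition}\label{prop:dist}
The distributive frames are axiomatized by $\LCDK_0$ together with
\[
\mathrm{DIST}\qquad\dia{(\sigma+\tau)\rho}\varphi\leftrightarrow\dia{\sigma\rho+\tau\rho}\varphi.
\]
\end{proposition}
\begin{proof}
Soundness is clear. In this system $\sigma\tau\sqsubseteq\sigma+\sigma\tau\sim\sigma$, and so also $\sigma\tau\sim\tau\sigma\sqsubseteq\tau$. Associativity and commutativity, applied to whole terms only, give
\[
(\sigma\pi)\rho\sim\sigma(\pi\rho),\qquad(\pi\sigma)\rho\sim\pi(\sigma\rho)\sim(\sigma\rho)\pi\sim\sigma(\rho\pi).
\]
Put $\sigma\preceq\tau$ iff $\sigma\sqsubseteq\tau$ and $\sigma\rho\sqsubseteq\tau\rho$ for all $\rho$. By the displayed equivalences, multiplication is monotone for this preorder. They also give $(\sigma\pi)\rho\sim\pi(\rho\sigma)\sqsubseteq\rho\sigma\sim\sigma\rho$ and $(\pi\sigma)\rho\sim\pi(\sigma\rho)\sqsubseteq\sigma\rho$, so $\sigma\pi\preceq\sigma$ and $\pi\sigma\preceq\sigma$. Next, $\sigma\preceq\sigma\sigma$, since
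\[
\sigma\rho\sim(\sigma\rho)(\sigma\rho)\sim((\sigma\rho)\sigma)\rho\sqsubseteq(\sigma\sigma)\rho.
\]
Hence products are greatest lower bounds for $\preceq$. Sums are least upper bounds for $\sqsubseteq$, and therefore, by DIST, for $\preceq$. Finally,
\[
((\sigma+\tau)\pi)\rho\sim(\sigma+\tau)(\pi\rho)\sim\sigma(\pi\rho)+\tau(\pi\rho)\sim(\sigma\pi)\rho+(\tau\pi)\rho\sim(\sigma\pi+\tau\pi)\rho.
\]
So the quotient of $\Tm$ by ${\preceq}\cap{\succeq}$ is a distributive lattice. Thus EQ is derivable for every identity of distributive lattices, and Theorem~\ref{thm:weak} applies.
\end{proof}

We can now compare the three classes of frames mentioned in \cite{Shi}.

\begin{corollary}\label{cor:table}
With $n$ agents, each property below holds in exactly the cases shown.
\begin{center}
\begin{tabular}{l|ccc}
frames & finitely many & sound and strongly & decidable\\
 & schemes suffice & complete Borel calculus & validity\\ \hline
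distributive & all $n$ & all $n$ & all $n$\\
modular & $n\le3$ & $n\le2$ & $n\le3$\\
all regular & $n\le2$ & $n\le2$ & all $n$
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
In the positive cases of the first column, the relatively free lattice $L$ is finite; for three modular generators this is Dedekind's theorem. Then $\Theta$ is also the theory of the variety generated by $L$, and Corollary~\ref{cor:fg} applies. Appendix~\ref{app:depth} gives a $3$-generated lattice and a $4$-generated modular lattice of infinite depth. In each negative case one of them is an image of $L$, and Lemma~\ref{lem:necessary} applies.

The second column is Theorem~\ref{thm:strong}. In the third, the cases with $L$ finite follow from Theorem~\ref{thm:weak}. That theorem also reduces the word problem of $L$ to validity, and the free modular lattice on four or more generators has an undecidable word problem \cite{Herrmann}. The last entry is known. One translates into PDL with intersection and converse, which is decidable \cite{Lutz}, reading an agent $x$ as $x^\ast$ for S4 and as $(x\cup x^{-})^\ast$ for S5.
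\end{proof}

\section{Conclusion and Future Work}

Weak completeness survives any lattice equations imposed on common and distributed knowledge. Its two natural strengthenings depend on the equations. Strong completeness by a Borel calculus is equivalent to distributivity. For varieties, a finite uniform axiomatization is equivalent to a finite basis together with finite depth.

Several questions remain. The proof of Theorem~\ref{thm:strong}(3) uses infinitely many letters, and we do not know what happens with finitely many. For a fixed set of agents, Lemma~\ref{lem:necessary} gives only a necessary condition for finite axiomatizability. We also do not know whether every variety with a decidable equational theory has a decidable logic.

\appendix
\section{Weak Completeness}\label{app:weak}

As in \cite{Shi}, we first build a finite model that respects joins and then repair the meets step by step. The first step is in the style of Kozen and Parikh \cite{KP}. The chains inserted in the second go back to J\'onsson's representation of lattices by equivalence relations \cite{Jonsson}.

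\subsection{Step (1): A finite quasi-model}

\begin{lemma}\label{lem:finitequasi}
Every $\LCDK(\Theta)$-consistent formula $\varphi$ is satisfiable in a quasi-model with at most $2^{|\varphi|}$ states.
\end{lemma}
\begin{proof}
Let $\Phi$ be the set of subformulas of $\varphi$. For $s\subseteq\Phi$, let $\hat s$ be the conjunction of the members of $s$ and the negations of the other members of $\Phi$. Let $X$ be the set of those $s$ for which $\hat s$ is consistent, and put $\hat Y=\bigvee_{s\in Y}\hat s$ for $Y\subseteq X$. The formulas $\hat s$ are mutually exclusive, and $\vdash\hat X$.

Put $sS_at$ iff $\hat s\wedge\dia a\hat t$ is consistent. By EQ this does not depend on the term chosen for $a$. In the S5 case $S_a$ is symmetric. So $h_a=S_a^\ast$ belongs to $\Rel(X)$. A set $Y$ is closed under $h_a$ iff $\vdash\hat Y\to[a]\hat Y$. By FP and INDUC, $Y$ is therefore closed under $h_{a+b}$ iff it is closed under both $h_a$ and $h_b$. A preorder is determined by its closed sets, so $h_{a+b}=(h_a\cup h_b)^\ast$.

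Make $p$ true at $s$ iff $p\in s$. We show by induction that a formula of $\Phi$ is true at $s$ iff it belongs to $s$. Only the modal case needs an argument. If $\dia a\psi\in s$, then $\hat s\wedge\dia a\hat t$ is consistent for some $t\ni\psi$. For the converse, let $Y=\{t\mid\dia a\psi\notin t\}$. Then $\hat Y$ is provably equivalent to $\neg\dia a\psi$. By axiom 4 the set $Y$ is closed under $h_a$, and by T none of its members contains $\psi$. Finally, $\varphi$ is consistent, so it belongs to some $s\in X$.
\end{proof}

\subsection{Step (2): Networks and their repair}

Fix a quasi-frame $(X,h)$. A \emph{network} is a directed multigraph with edges labelled by elements of $L$, together with a map $\pi$ from its nodes to $X$, such that $\pi(u)\,h_a\,\pi(v)$ for each edge $u\xrightarrow{a}v$. In the S5 case, walks may use edges in either direction. Put $uR_cv$ iff there is a walk from $u$ to $v$, possibly empty, all of whose labels are at most $c$. Then $uR_cv$ implies $\pi(u)\,h_c\,\pi(v)$.

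Let $D(u,v)=\{c\in L\mid uR_cv\}$. The network is \emph{coherent} if each $D(u,v)$ is closed under binary meets; it may be empty. We use two repairs.
\begin{description}
\item[(R1)] Given a node $u$ and $a\in L$, $y\in X$ with $\pi(u)\,h_a\,y$, add a new node $s$ with $\pi(s)=y$ and an edge $u\xrightarrow{a}s$.
\item[(R2)] Given $u,v,a,b$ with $uR_{a+b}v$, add a chain
$u=s_0\xrightarrow{a}s_1\xrightarrow{b}\cdots\xrightarrow{a}s_{n-1}\xrightarrow{b}s_n=v$
with new inner nodes, where $n\ge4$ is even. A suitable $n$ and values $\pi(s_i)$ exist because $h_{a+b}=(h_a\cup h_b)^\ast$ and the relations are reflexive.
\end{description}

\begin{lemma}\label{lem:repair}
Both repairs preserve coherence and leave $D$ unchanged on old nodes.
\end{lemma}
\begin{proof}
It is enough to consider walks without repeated nodes. Below, $w$ is an old node and $\up a=\{c\mid a\le c\}$.

After (R1), no such walk between old nodes visits $s$. We have $D(w,s)=D(w,u)\cap\up a$. The set $D(s,w)$ equals $D(w,s)$ for S5 and is empty for S4.

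After (R2), such a walk between old nodes visits a new node only if it traverses the whole chain. Any bound $c$ on its labels then satisfies $c\ge a+b$, so the chain can be replaced by an old walk. Hence $D$ is unchanged on old nodes. Write $\ell_{ij}$ for the join of the labels between $s_i$ and $s_j$. In what follows $s_i,s_j$ are new nodes, with $i<j$ when both occur. In the S4 case,
\begin{align*}
D(w,s_i)&=D(w,u)\cap\up\ell_{0i}, & D(s_i,s_j)&=\up\ell_{ij},\\
D(s_i,w)&=\up\ell_{in}\cap D(v,w), & D(s_j,s_i)&=\up\ell_{jn}\cap D(v,u)\cap\up\ell_{0i}.
\end{align*}
All these sets are closed under meets.

In the S5 case, a walk from $s_i$ to $s_j$ other than the direct one uses both end edges of the chain. These are labelled $a$ and $b$, so again $D(s_i,s_j)=\up\ell_{ij}$. Moreover,
\[
D(s_i,w)=(\up\ell_{0i}\cap D(u,w))\cup(\up\ell_{in}\cap D(v,w)).
\]
Since $n\ge4$, one of $\ell_{0i},\ell_{in}$ equals $a+b$, and the other is at most $a+b$. The sets $D(u,w)$ and $D(v,w)$ agree on $\up(a+b)$. So one of the two parts of the union contains the other, and the union is closed under meets.
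\end{proof}

\subsection{Step (3): Proving Proposition~\ref{prop:cover} and Theorem~\ref{thm:weak}}

Start with the nodes $X$, no edges, and the identity map as $\pi$. This network is coherent. Proceed in $\omega$ rounds. In each round, well-order all the data for (R1) and (R2) present at its beginning and carry out the repairs in turn, taking unions at limits. Walks are finite, so by Lemma~\ref{lem:repair} every stage is coherent, and so is the final union $W$.

In $W$ the map $c\mapsto R_c\in\Rel(W)$ is monotone. Coherence gives $R_a\cap R_b\subseteq R_{ab}$, and (R2) gives $R_{a+b}\subseteq(R_a\cup R_b)^\ast$. So $W$ is a $\Theta$-frame. The map $\pi$ is onto and satisfies the forth condition, and (R1) gives the back condition. This proves Proposition~\ref{prop:cover}.

The soundness of $\LCDK(\Theta)$ is routine. Completeness follows from Lemma~\ref{lem:finitequasi} and Proposition~\ref{prop:cover}. If $\bar\sigma\le\bar\tau$, then $\dia\sigma p\to\dia\tau p$ is valid. Otherwise it fails on $\mathbf F_J$, where $J$ is the ideal generated by $\bar\tau$. If $L$ is finite, we decide satisfiability by inspecting the quasi-models with at most $2^{|\varphi|}$ states. This proves Theorem~\ref{thm:weak}.

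\section{No Borel Calculus without Distributivity}\label{app:borel}

Assume that $L$ is not distributive. We shall assign to each tree $T$, continuously, a complete set of formulas that is satisfiable exactly when $T$ has an infinite branch.

By the Dedekind--Birkhoff theorem, $L$ has a sublattice $K=\{0,b,c,r,1\}$ of one of two kinds. In the \emph{pentagon}, $b<r$ and $b+c=1$. In the \emph{diamond}, any two of $b,c,r$ have join $1$. Here $0$ and $1$ are the bounds of $K$. In both cases $r\le b+c$.

\subsection{Step (1): Models for thin codes}

A \emph{code} is a set $\xi\subseteq\omega\times\omega$. It is \emph{thin} if each row $\{n\mid(i,n)\in\xi\}$ is finite. Throughout, $Q$ denotes a finite subset of $\omega\times\omega$. For a set $Z$ of codes, put $Z|Q=\{\xi\cap Q\mid\xi\in Z\}$. We use distinct letters $z$, $p_i$, $y_{in}$ and $q_{in}$, for $i,n\in\omega$. Let $\Lang_Q$ be the set of formulas in which $y_{in}$ and $q_{in}$ occur only for $(i,n)\in Q$.

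Let $Y$ be a nonempty countable set of thin codes. List it as $(\xi_j)_{j\in\omega}$, with each member repeated infinitely often. Let $m_{ji}$ be the least natural number greater than every $n$ with $(i,n)\in\xi_j$. Form the abelian group
\[
G=\bigoplus_{j,i\in\omega}\mathbb Z/3^{m_{ji}}\mathbb Z,
\]
with standard generators $e_{ji}$. The states of the quasi-model $\mathbf M_Y$ are the pairs $(g,d)$, where $g\in G$ and $d$ is one of the distinct \emph{places} $o$, $t_j$, $u_{ji}$, $w_{ji}$. Its \emph{root} is $(0,o)$. Consider four kinds of undirected edges, for all $g,j,i$:
\begin{align*}
\text{(E1)}\quad&\{(g,o),\,(g+2e_{ji},u_{ji})\}, & \text{(E3)}\quad&\{(g,o),\,(g,t_j)\},\\
\text{(E2)}\quad&\{(g,t_j),\,(g+e_{ji},w_{ji})\}, & \text{(E4)}\quad&\{(g,o),\,(g,u_{ji})\}.
\end{align*}
Let $h_0$ be the identity and $h_1$ the universal relation. Let $h_c$ relate the states with the same first component. Let $h_b$ and $h_r$ be the equivalence relations generated by the following edges:
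\begin{center}
\begin{tabular}{l|cc}
 & $h_b$ & $h_r$\\ \hline
pentagon & E1 & E1, E2\\
diamond & E1, E3 & E2, E4
\end{tabular}
\end{center}

This assignment preserves the joins of $K$. The elements $e_{ji}$ generate $G$, and so do the elements $2e_{ji}$, because the moduli are odd. Hence the joins of $h_c$ with $h_r$ and with $h_b$ are universal. In the pentagon, $h_b\subseteq h_r$. In the diamond, E1 and E4 connect all states with places $o$ and $u_{ji}$, and E3 and E2 attach the remaining states, so the join of $h_b$ and $h_r$ is universal. Lemma~\ref{lem:retract} now gives a quasi-frame, for S4 as well as S5, in which every relation is one of these five.

The valuation makes exactly the following letters true:
\begin{itemize}
\item at $(g,t_j)$: the letter $z$, and $y_{in}$ whenever $(i,n)\in\xi_j$;
\item at $(g,w_{ji})$: the letter $p_i$, and $q_{in}$ whenever $(i,n)\in\xi_j$ and $g_{ji}\equiv1\pmod{3^{n+1}}$.
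\end{itemize}
The congruence makes sense because $(i,n)\in\xi_j$ implies $m_{ji}\ge n+1$. Two listings of $Y$ differ by a permutation of $\omega$, so the rooted model $\mathbf M_Y$ depends only on $Y$, up to isomorphism.

Let $\delta_{\xi,Q}$ be the conjunction of the $y_{in}$ with $(i,n)\in Q\cap\xi$ and the $\neg y_{in}$ with $(i,n)\in Q\setminus\xi$.

\begin{lemma}\label{lem:root}
For all $i,n$ and $Q$, the root of $\mathbf M_Y$ satisfies
\begin{align*}
\mathrm{(F1)}\quad&\dia c z, &
\mathrm{(F2)}\quad&[c]\big(z\to\textstyle\bigvee_{\xi\in Y|Q}\delta_{\xi,Q}\big),\\
\mathrm{(F3)}\quad&[c](z\to\dia r p_i), &
\mathrm{(F4)}\quad&[c]\big(z\wedge y_{in}\to[r](p_i\to q_{in})\big),\\
\mathrm{(F5)}\quad&([b][c])^n\neg q_{in}.
\end{align*}
\end{lemma}
\begin{proof}
The $z$-states in the $h_c$-class of the root are the states $(0,t_j)$. The $h_r$-class of $(0,t_j)$ consists of that state and the states $(e_{ji},w_{ji})$ for $i\in\omega$. This gives (F1)--(F4).

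An $h_c$-step does not change the first component. An $h_b$-step changes each of its coordinates by $0$ or $\pm2$. After $n$ rounds from the root, each coordinate is thus the residue of some $2l$ with $|l|\le n$. Since $0<|2l-1|\le2n+1<3^{n+1}$, we have $2l\not\equiv1\pmod{3^{n+1}}$. This gives (F5).
\end{proof}

\begin{lemma}\label{lem:restrict}
The roots of $\mathbf M_Y$ and $\mathbf M_{Y|Q}$ satisfy the same formulas of $\Lang_Q$.
\end{lemma}
\begin{proof}
Build $\mathbf M_{Y|Q}$ from the listing $(\xi_j\cap Q)_j$, with exponents $m'_{ji}\le m_{ji}$. Map $\mathbf M_Y$ onto $\mathbf M_{Y|Q}$ by keeping the place and reducing each coordinate modulo $3^{m'_{ji}}$. This map sends root to root and edges to edges of the same kind. Every edge at the image of a state lifts to an edge of the same kind at that state. So the map is a bounded morphism for $h_b$ and $h_r$, and it clearly is one for $h_c$, $h_0$ and $h_1$.

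If $(i,n)\in Q$, then $(i,n)\in\xi_j$ iff $(i,n)\in\xi_j\cap Q$. In that case $m'_{ji}\ge n+1$, so the residue of $g_{ji}$ modulo $3^{n+1}$ is unchanged. Hence the map preserves the truth values of all letters of $\Lang_Q$.
\end{proof}

\subsection{Step (2): Complete sets for arbitrary codes}

Let $Z$ be any nonempty set of codes. Each $Z|Q$ is a finite set of thin codes. Define $\Gamma_Z$ by putting $\varphi\in\Lang_Q$ into $\Gamma_Z$ iff $\varphi$ holds at the root of $\mathbf M_{Z|Q}$. By Lemma~\ref{lem:restrict} the choice of $Q$ does not matter, since $(Z|Q')|Q=Z|Q$ for $Q\subseteq Q'$. The set $\Gamma_Z$ omits $\bot$ and contains exactly one of $\varphi,\neg\varphi$ for each $\varphi$.

\begin{lemma}\label{lem:codes}
\begin{enumerate}
\item If $Z$ has a countable subset $Y$ of thin codes with $Y|Q=Z|Q$ for all $Q$, then $\Gamma_Z$ is satisfiable in a $\Theta$-model.
\item If $Z$ is closed in $2^{\omega\times\omega}$ and $\Gamma_Z$ is satisfiable in a $\Theta$-model, then $Z$ contains a thin code.
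\end{enumerate}
\end{lemma}
\begin{proof}
(1) By Lemma~\ref{lem:restrict}, $\Gamma_Z$ holds at the root of $\mathbf M_Y$. Apply Proposition~\ref{prop:cover}.

(2) By Lemma~\ref{lem:root}, $\Gamma_Z$ contains all the formulas (F1)--(F5), with $Z$ in place of $Y$. Let $\Gamma_Z$ hold at a state $s$. By (F1) there is a $z$-state $t$ with $sR_ct$. Let $\xi=\{(i,n)\mid y_{in}\text{ holds at }t\}$. By (F2), $\xi\cap Q\in Z|Q$ for all $Q$. As $Z$ is closed, $\xi\in Z$.

Fix $i$. By (F3) there is a $p_i$-state $w$ with $tR_rw$. By (F4), $q_{in}$ holds at $w$ whenever $(i,n)\in\xi$. Since $c,r\le b+c$, we have $sR_{b+c}w$. By reflexivity, $w$ is reached from $s$ in $n$ rounds of $R_b$ and $R_c$ for all sufficiently large $n$. For those $n$, (F5) makes $q_{in}$ false at $w$. So row $i$ of $\xi$ is finite.
\end{proof}

\subsection{Step (3): From trees to codes}

Let $T\subseteq\omega^{<\omega}$ be a nonempty tree. Let $T_n$ be the finite nonempty set of its nodes whose length and entries are at most $n$. For $\nu=(\nu_n)_n\in\prod_nT_n$, define a code $\xi(\nu)$ by
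\[
(i,n)\notin\xi(\nu)\quad\text{iff}\quad\nu_n(i)\text{ and }\nu_{n+1}(i)\text{ are both defined and are equal.}
\]
Let $Z_T$ be the set of all these codes. It is nonempty, and it is closed because it is a continuous image of a compact space.

\begin{lemma}\label{lem:trees}
The map $T\mapsto\Gamma_{Z_T}$ is continuous, and $\Gamma_{Z_T}$ is satisfiable in a $\Theta$-model iff $T$ has an infinite branch.
\end{lemma}
\begin{proof}
Whether $\varphi\in\Lang_Q$ belongs to $\Gamma_{Z_T}$ depends only on $Z_T|Q$, which depends on finitely many of the sets $T_n$. This gives continuity.

The code $\xi(\nu)$ is thin iff, for each $i$, the value $\nu_n(i)$ is eventually defined and constant. The limiting values then form an infinite branch of $T$. So by Lemma~\ref{lem:codes}(2), satisfiability implies that there is such a branch.

Conversely, let $f$ be an infinite branch, and let $f_n$ be its longest initial segment in $T_n$. The lengths of the $f_n$ tend to infinity. Let $Y$ consist of the codes $\xi(\nu)$ with $\nu_n=f_n$ for all but finitely many $n$. This is a countable set of thin codes. Any finite initial part of any $\nu$ can be continued by the $f_n$, so $Y|Q=Z_T|Q$ for all $Q$. Now apply Lemma~\ref{lem:codes}(1).
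\end{proof}

\subsection{Step (4): Proving Theorem~\ref{thm:strong}(3)}

Suppose that $\mathcal C$ is sound and strongly complete. Then $\Gamma_Z$ is satisfiable iff it is closed under $\mathcal C$. Indeed, if it is satisfiable, it is the set of all formulas true at some state, which is closed by soundness. If it is closed, it does not derive $\bot$, so it is satisfiable by strong completeness. By Lemma~\ref{lem:trees}, a tree $T$ therefore has no infinite branch iff
\[
\text{there is }(\Delta,\psi)\in\mathcal C\text{ with }\Delta\subseteq\Gamma_{Z_T}\text{ and }\psi\notin\Gamma_{Z_T}.
\]
The last two conditions define a closed set of triples $(T,\Delta,\psi)$. If $\mathcal C$ were analytic, the set of trees without an infinite branch would be analytic as well. But its complement is analytic and not Borel \cite[Section 27.A]{Kechris}. This contradicts Souslin's theorem that a set is Borel when both it and its complement are analytic.

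\section{Two Lattices of Infinite Depth}\label{app:depth}

Both lattices are of familiar kinds. The first is a herringbone (cf.\ \cite{PS}), and the second is generated by four subspaces (cf.\ \cite{DHW}). We verify the facts that we need.

\subsection{Three generators}

Let $H$ consist of the pairs $(S,i)$, with $S\subseteq\{a,b\}$ and $i\in\omega\cup\{\infty\}$, such that $i$ is odd or $\infty$ if $a\in S$, and even or $\infty$ if $b\in S$. Under the componentwise order $H$ is a lattice. Meets are computed componentwise. Joins are computed componentwise and then rounded up to the next permitted value of $i$.

Put $\alpha=(\{a\},1)$, $\beta=(\{b\},0)$, $\gamma=(\emptyset,\infty)$ and $c_i=(\emptyset,i)$. Let $\delta_i$ be $\alpha$ for even $i$ and $\beta$ for odd $i$. Then $c_0=\beta\gamma$ and $c_{i+1}=(c_i+\delta_i)\gamma$. Every element is a join of some of $\alpha,\beta,\gamma$ and the $c_i$, so $\alpha,\beta,\gamma$ generate $H$. For $i\ge1$, the translation $x\mapsto(x+\delta_i)\gamma+c_i$ sends $(c_{i-1},c_i)$ to $(c_i,c_{i+1})$. So each $(c_i,c_{i+1})$ is the image of $(c_0,c_1)$ under a translation.

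For finite $m$, put $(S,i)\equiv_m(S',i')$ iff $S=S'$ and either $i=i'$ or $i,i'\le m$. This is an equivalence relation. Meeting with a fixed element preserves it. Joining with a fixed element either identifies two $\equiv_m$-related elements or leaves both second components at most $m+1$. Since $c_0\equiv_1c_1$, it follows that $E_k(c_0,c_1)\subseteq{\equiv_{k+1}}$. But $c_{k+1}\not\equiv_{k+1}c_{k+2}$. So $H$ has infinite depth.

\subsection{Four generators and the modular law}

Take a vector space with basis $e_1,e_2,\dots$, and put $e_0=0$. Its subspaces form a modular lattice, whose meet we write as a product. For $0\le i\le\infty$, let $V_i$ be spanned by the $e_j$ with $j\le i$. Let $a$ and $b$ be spanned by the $e_j$ with $j$ odd and even, respectively. Let $c$ and $d$ be spanned by the $e_{j-1}+e_j$ with $j\ge1$ odd and even, respectively. Below, $x$ and $y$ range over $\{a,b,c,d\}$.

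For $x\ne y$ and finite $i$,
\[
(V_i+x)(V_i+y)\subseteq V_{i+1}\qquad\text{and}\qquad V_i\subseteq xV_{i+1}+yV_{i+1}.\tag{$\dagger$}
\]
To see the first inclusion, take a vector with coordinates $\lambda_j$. It lies in $V_i+a$ iff $\lambda_j=0$ for all even $j>i$, and in $V_i+c$ iff $\lambda_j=\lambda_{j+1}$ for all even $j>i$. For $b$ and $d$, replace ``even'' by ``odd''. As the vector has finite support, any two of these conditions force $\lambda_j=0$ for $j>i+1$. Equality holds for $(x,y)=(x_i,y_i)$, where $(x_i,y_i)$ denotes $(a,c)$ for even $i$ and $(b,d)$ for odd $i$.

For the second inclusion, the pairs $\{a,c\}$ and $\{b,d\}$ yield $e_{j-1}$ and $e_j$ for all $j\le i+1$ of one parity. Each other pair yields, for every $1\le j\le i+1$, a vector whose last nonzero coordinate is the $j$th.

Let $M$ consist of the subspaces $V_i+xV_j=(V_i+x)V_j$ with $i\le j\le\infty$. It is a sublattice. For meets, let $i\le i'$ and $x\ne y$. By $(\dagger)$,
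\[
(V_i+x)(V_{i'}+y)=(V_i+x)(V_{i'}+x)(V_{i'}+y)=(V_i+x)V_l
\]
for some $l\ge i'$. For joins, let $j\le j'$ and $x\ne y$. By $(\dagger)$, $xV_j+yV_{j'}=V_l+yV_{j'}$ for some $l\le j$. The cases $x=y$ are immediate. The lattice $M$ is generated by $a,b,c,d$, since $V_0=ab$, $V_{i+1}=(V_i+x_i)(V_i+y_i)$ and $V_\infty=a+b$.

We claim that for $U,U'\in M$ and finite $m$,
\[
(U+U')V_m=(UV_{m+1}+U'V_{m+1})V_m.\tag{$\ddagger$}
\]
Only the inclusion from left to right needs proof. Write $U=V_i+xV_j$ and $U'=V_{i'}+yV_{j'}$, with $j\le j'$. If $j\le m$, the left side is $U+U'V_m$ by modularity. If $j>m$ and $x\ne y$, the right side is $V_m$ by $(\dagger)$. If $j>m$ and $x=y$, the left side is $V_l+xV_m=UV_m+U'V_m$, where $l=\min(m,\max(i,i'))$. In each case the inclusion follows.

Put $U\equiv_mU'$ iff $UV_m=U'V_m$. By $(\ddagger)$, every $1$-translation of $M$ sends $\equiv_{m+1}$-related pairs to $\equiv_m$-related pairs. Hence $E_k(V_{k+1},V_{k+2})\subseteq{\equiv_1}$. On the other hand, for $m\ge1$ the translation
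\[
U\mapsto(Ux_m+V_{m-1}+y_m)V_m
\]
sends $(V_m,V_{m+1})$ to $(V_{m-1},V_m)$. Indeed, $x_mV_m$ and $y_mV_m$ are contained in $V_{m-1}$, while $e_{m+1}\in x_m$ and $e_m+e_{m+1}\in y_m$. So some translation sends $(V_{k+1},V_{k+2})$ to $(V_0,V_1)$, and $V_0\not\equiv_1V_1$. Thus $M$ has infinite depth.

\end{document}
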